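\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\varepsilon}

\title{Completeness of LLM Watermarks Using Parity\\ and a Gaussian Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does a watermarked text pass the detection test? For the two schemes of
Abdalla and Vershynin, the answer is given by their completeness theorems. We give
short proofs of both theorems, with better constants. In the closed setting we use
a parity argument. In the harder open setting, one shift of a Gaussian variable
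yields the bias and the concentration of the test statistic together.
\end{abstract}

\section{Introduction}

A large language model (LLM) writes a text one token at a time, drawing each token
from a distribution that depends on the preceding ones. A watermark tilts these
distributions according to a secret key, so that the holder of the key can later
recognize the text. The detector has to meet two requirements:
\begin{itemize}
  \item \textbf{Soundness:} it rarely flags a text that is independent of the key.
  \item \textbf{Completeness:} it rarely misses a watermarked text, provided that
  the model had enough freedom in choosing its tokens.
\end{itemize}

Abdalla and Vershynin \cite{AV} introduced one scheme for the closed setting, where
an adversary sees only the text, and another for the open setting, where the
adversary also has access to most of the model. Soundness is immediate for both.
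Completeness is the subject of their two main theorems
\cite[Theorems 3.5 and 4.4]{AV}, whose proofs occupy three appendices.%
\footnote{Numbering and comparisons refer to the arXiv version of \cite{AV} dated
August 1, 2025.}
Here we reprove these two theorems for the same schemes and the same detectors.

\subsection{Related Work}

Watermarking by random green and red lists of tokens goes back to Kirchenbauer
et al.\ \cite{KGW}. The closed scheme of \cite{AV} is a variant that leaves the law
of the text unchanged. Its analysis in \cite{AV} rests on a lemma about the order
statistics of a random half of the dictionary. That lemma is proved by
hypergeometric tail bounds and a decomposition into blocks of ten tokens.

Gaussian perturbations of the logits were proposed by Christ, Gunn, Malkin and
Raykova \cite{CGMR}; see also \cite{BSR}. For the open scheme, the argument of
\cite{AV} has three parts. First, the mean score of a token is bounded from below,
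using symmetrization, the FKG inequality and a two-sided estimate of the softmax
denominator on a good event. Second, a separate computation bounds the
sub-exponential norm of the score. Third, a sub-exponential martingale inequality
combines the two. We know of no other proof of either theorem.

Our tools are classical. Exponential moments of adapted sums are handled as by
Hoeffding \cite{Hoeffding} and Azuma \cite{Azuma}. The Gaussian shift is the
one-dimensional Cameron--Martin formula \cite{CM}. Its infinitesimal form, Gaussian
integration by parts, is the standard way to express the mean energy of a spin
glass through two independent samples from the Gibbs measure
\cite[Chapter 1]{Panchenko}; our computation is a finite version of that identity.
Jensen's inequality is applied to perturbed softmax probabilities already in
\cite{KGW}, and the chance that two samples coincide governs the strength of the
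watermark in \cite{SynthID}.

\subsection{Main Contributions}

Our first result, Theorem \ref{thm:closed}, is \cite[Theorem 3.5]{AV} with the
constant $1/20$ improved to $1/2$. We keep the outline of the original proof and
replace its combinatorial part by one observation: an odd number of tokens cannot
be split evenly between two colors.

Our second result, Theorem \ref{thm:open}, is \cite[Theorem 4.4]{AV} with the
constant $1/1200$ improved to $1/2$ and with a smaller failure probability. Here we
estimate neither the mean of the score nor its sub-exponential norm. Only the lower
tail matters, so we go directly to a negative exponential moment. Completing the
square turns this moment into a sum of softmax probabilities, each with one logit
lowered, and Jensen's inequality finishes the estimate.

No result of \cite{AV} is used in the proofs. The unremovability proposition of
\cite{AV} is a separate statement, conditional on a conjecture in complexity
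theory, and we do not address it.

\subsection{Roadmap}

Section \ref{sec:testing} describes the test and reduces completeness to an
estimate for a single token. Section \ref{sec:closed} treats the closed setting and
Section \ref{sec:open} the open setting. The two single-token lemmas are proved in
the appendices.

\section{The Hypothesis Testing Formulation}
\label{sec:testing}

The dictionary is $[d]=\{1,\ldots,d\}$. Let $\F_j$ be the $\sigma$-algebra
generated by all tokens and random choices up to and including step $j$. At step
$j=1,\ldots,N$, the model provides an $\F_{j-1}$-measurable distribution $p_j$ on
$[d]$, and we write
\[
  p_j^* \coloneqq \max_{i\in[d]} p_j(i).
\]
The scheme uses fresh randomness to turn $p_j$ into a distribution $q_j$, and draws
the token $x_j$ from $q_j$. The detector must decide between two hypotheses:
\begin{itemize}
  \item $H_0$: the text and the key are independent;
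  \item $H_a$: the text was produced by the scheme with this key.
\end{itemize}
It uses the key to assign a score $Y_j$ to each token $x_j$. Given a tolerance
$\delta\in(0,1)$, it returns True if and only if
\begin{equation}
\label{eq:test}
  \frac1N\sum_{j=1}^N Y_j \ge \sigma\sqrt{\frac{2\log(1/\delta)}{N}},
\end{equation}
where the scale $\sigma>0$ depends on the scheme. Both completeness theorems will
follow from the usual Chernoff argument.

\begin{lemma}[From one token to the text]
\label{lem:chernoff}
Let $\gamma>0$ and $\lambda=\gamma/\sigma^2$. Suppose that for each $j$, the score
$Y_j$ is $\F_j$-measurable, $a_j$ is $\F_{j-1}$-measurable, and
\begin{equation}
\label{eq:one-step}
  \E\big[e^{-\lambda Y_j}\mid\F_{j-1}\big]
  \le e^{\lambda^2\sigma^2/2-\lambda a_j}.
\end{equation}
Then the probability that
$\frac1N\sum_j a_j\ge\sigma\sqrt{2\log(1/\delta)/N}+\gamma$ and the detector
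returns False is at most $e^{-N\gamma^2/(2\sigma^2)}$.
\end{lemma}

\begin{proof}
On this event, $D\coloneqq\sum_j(a_j-Y_j)\ge N\gamma$. Applying
\eqref{eq:one-step} for $j=N,\ldots,1$ gives
$\E e^{\lambda D}\le e^{N\lambda^2\sigma^2/2}$. By Markov's inequality,
\[
  \P\{D\ge N\gamma\}\le e^{N\lambda^2\sigma^2/2-N\lambda\gamma}
  =e^{-N\gamma^2/(2\sigma^2)}.\qedhere
\]
\end{proof}

\begin{remark}[Random assumptions]
The numbers $p_j^*$ depend on the text, so an assumption about them is an event. We
therefore bound the probability that the assumption holds and the detector still
returns False. If the assumption holds almost surely, this is a bound on the
probability of missing the watermark.
\end{remark}

\section{Closed Setting}
\label{sec:closed}

\subsection{The watermarking scheme}

We recall one step of the scheme in \cite[Section 3.1]{AV}, omitting the index $j$.
Here $d$ is even; a token of probability zero is added if needed. Let
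$\Delta\in\{-1,1\}^d$ be a uniformly random coloring with $d/2$ tokens of each
color, and let $r$ be an independent uniform sign. For each $n\le d/2$, pair the
$n$-th most likely token of one color with the $n$-th most likely token of the
other, breaking ties arbitrarily. Let $\eta(i)$ be the smaller of the two
probabilities in the pair containing $i$. The token $x$ is drawn from
\begin{equation}
\label{eq:q-closed}
  q(i)\coloneqq p(i)+r\Delta(i)\eta(i),\qquad i\in[d].
\end{equation}
This is a probability distribution, since $\eta(i)\le p(i)$ and the two changes
within a pair cancel. The key for this step is $r\Delta$, the score is
$Y=r\Delta(x)$, and the detector is \eqref{eq:test} with $\sigma=1$.

\subsection{Soundness and Completeness}

Under $H_0$ the scores are independent uniform signs, so by Hoeffding's inequality
the detector returns True with probability at most $\delta$. Under $H_a$ we have
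the following.

\begin{theorem}[Completeness]
\label{thm:closed}
Let $\delta\in(0,1)$ and $\gamma>0$. For a text generated by the closed scheme, the
probability that
\begin{equation}
\label{eq:assumption-closed}
  \frac{1}{2N}\sum_{j=1}^N(1-p_j^*)\ge\sqrt{\frac{2\log(1/\delta)}{N}}+\gamma
\end{equation}
and the detector returns False is at most $e^{-N\gamma^2/2}$.
\end{theorem}

\begin{remark}[Comparison]
Theorem 3.5 of \cite{AV} reaches the same conclusion under stronger assumptions: it
has $1/20$ in place of $1/2$ in \eqref{eq:assumption-closed}, and it requires
$N\ge2\log(1/\delta)$.
\end{remark}

The proof needs one lemma, which is established in Appendix \ref{app:parity}.

\begin{lemma}[Mass moved by the pairing]
\label{lem:parity}
For every distribution $p$ on $[d]$ with largest entry $p^*$,
\[
  \E\sum_{i=1}^d\eta(i)\ge\frac{1-p^*}{2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:closed}]
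Fix a step and condition on the past. By \eqref{eq:q-closed} and Lemma
\ref{lem:parity},
\[
  \E Y=\E\sum_{i=1}^d r\Delta(i)q(i)
  =\sum_{i=1}^d p(i)\,\E[r\Delta(i)]+\E\sum_{i=1}^d\eta(i)
  \ge\frac{1-p^*}{2},
\]
because $\E[r\Delta(i)]=0$. Hoeffding's lemma \cite{Hoeffding} states that any
random variable $Y$ with values in $[-1,1]$ satisfies
$\E e^{-\lambda Y}\le e^{\lambda^2/2-\lambda\E Y}$ for all real $\lambda$. Hence
Lemma \ref{lem:chernoff} applies with $\sigma=1$ and $a_j=(1-p_j^*)/2$.
\end{proof}

\section{Open Setting}
\label{sec:open}

\subsection{The watermarking scheme}

We now recall the scheme in \cite[Section 4.1]{AV}. It has a noise level $\e>0$ and
a vector $\mu\in\mathbb{R}^d$, equal to $k^{-1/2}$ on a random set of $k$
coordinates and to zero elsewhere. We condition on $\mu$ throughout, and use only
that $|\mu(i)|\le1$ for all $i$.

At each step the model's distribution is $p(i)\propto e^{\ell(i)}$, where
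$\ell(1),\ldots,\ell(d)$ are the logits. The scheme draws a fresh vector
$G\sim N(0,\e^2I_d)$ and an independent uniform sign $r$, and adds
$\Delta\coloneqq G+r\e\mu$ to the logits. Thus the token $x$ is drawn from
\begin{equation}
\label{eq:q-open}
  q(i)\coloneqq\frac{p(i)e^{\Delta(i)}}{W},\qquad\text{where}\quad
  W\coloneqq\sum_{m=1}^d p(m)e^{\Delta(m)}.
\end{equation}
The key for this step is $G$, the score is $Y=G(x)$, and the detector is
\eqref{eq:test} with $\sigma=\e$.

\subsection{Soundness and Completeness}

Under $H_0$ the average score has distribution $N(0,\e^2/N)$, so the detector again
returns True with probability at most $\delta$. Under $H_a$ we have the following.

\begin{theorem}[Completeness]
\label{thm:open}
Let $\delta\in(0,1)$, $\gamma>0$ and $0<\e\le1/2$. For a text generated by the open
scheme, the probability that
\begin{equation}
\label{eq:assumption-open}
  \frac{\e^2}{2N}\sum_{j=1}^N(1-p_j^*)\ge\e\sqrt{\frac{2\log(1/\delta)}{N}}+\gamma
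\end{equation}
and the detector returns False is at most $e^{-N\gamma^2/(2\e^2)}$.
\end{theorem}

\begin{remark}[Comparison]
Theorem 4.4 of \cite{AV} has $1/1200$ in place of $1/2$ in
\eqref{eq:assumption-open}, requires $N\ge2\log(1/\delta)$, and gives the failure
probability $e^{-N\gamma^2/(672c_0^2\e^2)}$. It therefore follows from Theorem
\ref{thm:open} as soon as $672c_0^2\ge2$.

Here $c_0$ is the constant from \cite[Proposition 2.7.1]{Vershynin} for which
$\E e^{tX}\le e^{c_0^2K^2t^2}$ whenever $X$ is centered with sub-exponential
parameter $K$ and $|t|\le1/(c_0K)$. Take $X$ to be a uniform sign. Then $K=1$ if
the parameter is defined by moments, and $K=1/\log2$ if it is the $\psi_1$ norm.
Letting $t\to0$ gives $c_0^2K^2\ge1/2$, so in either case $672c_0^2>160$.
\end{remark}

Again one lemma suffices; its proof is in Appendix \ref{app:shift}.

\begin{lemma}[Exponential moment of the score]
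\label{lem:shift}
Let $\e,\lambda>0$, and let $x$ be drawn according to \eqref{eq:q-open}. With
$p^*=\max_ip(i)$,
\[
  \E e^{-\lambda G(x)}\le e^{\lambda^2\e^2/2}
  \Big(1-\big(1-e^{-\lambda\e^2}\big)\,e^{-2\e^2}(1-p^*)\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:open}]
We may assume $\gamma\le\e^2/2\le1/8$, since otherwise
\eqref{eq:assumption-open} never holds. Put $\lambda=\gamma/\e^2$. As
$1-e^{-\gamma}\ge\gamma e^{-\gamma}$, we have
\[
  \big(1-e^{-\lambda\e^2}\big)e^{-2\e^2}\ge\gamma e^{-\gamma-2\e^2}
  \ge\gamma e^{-5/8}\ge\frac{\gamma}{2}=\frac{\lambda\e^2}{2}.
\]
Apply Lemma \ref{lem:shift} conditionally on $\F_{j-1}$ and use $1-t\le e^{-t}$.
This gives \eqref{eq:one-step} with $\sigma=\e$ and $a_j=\e^2(1-p_j^*)/2$, and
Lemma \ref{lem:chernoff} yields the theorem.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:parity}}
\label{app:parity}

Label the tokens so that $p(1)\ge\cdots\ge p(d)$. The sum $\sum_i\eta(i)$ does not
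depend on how ties are broken, so we break them by label. Call a token \emph{late}
if its partner has a smaller label. Each pair has exactly one late token $i$ and
contributes $2p(i)$ to the sum.

Let $i$ be even, and reveal the colors of $1,\ldots,i-1$. Since $i-1$ is odd, one
color has appeared $a$ times and the other $b>a$ times. Token $i$ receives the
rarer color with probability $(d/2-a)/(d-a-b)\ge1/2$. In that case it is the
$(a+1)$-st token of its color. Its partner, the $(a+1)$-st token of the other
color, has already appeared, so $i$ is late.

Thus every even token is late with probability at least $1/2$, and
\[
  \E\sum_{i=1}^d\eta(i)\ge p(2)+p(4)+\cdots+p(d)
  \ge\frac{p(2)+p(3)+\cdots+p(d)}{2}=\frac{1-p^*}{2},
\]
where the second inequality uses $p(2n)\ge p(2n+1)$. \qed

\section{Proof of Lemma \ref{lem:shift}}
\label{app:shift}

Put $s=\lambda\e^2$ and $u=1-e^{-s}\in(0,1)$. For $g\sim N(0,\e^2)$ and bounded
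measurable $f$, completing the square in the Gaussian density gives
\[
  \E\big[e^{-\lambda g}f(g)\big]=e^{\lambda^2\e^2/2}\,\E f(g-s).
\]
We apply this to $g=G(i)$ and $f=q(i)$, with $r$ and the other coordinates of $G$
held fixed. Lowering $G(i)$ by $s$ multiplies the numerator of $q(i)$ in
\eqref{eq:q-open} by $1-u$, and the denominator by $1-uq(i)$. Hence
\[
  \E e^{-\lambda G(x)}=\sum_{i=1}^d\E\big[e^{-\lambda G(i)}q(i)\big]
  =e^{\lambda^2\e^2/2}\,\E\sum_{i=1}^d\frac{(1-u)q(i)}{1-uq(i)}.
\]
For $t\in[0,1]$ we have
$\frac{(1-u)t}{1-ut}=t-\frac{ut(1-t)}{1-ut}\le t-ut(1-t)$. Since the $q(i)$ sum to
one, it follows that
\begin{equation}
\label{eq:two-samples}
  \E e^{-\lambda G(x)}\le e^{\lambda^2\e^2/2}
  \Big(1-u\sum_{i\ne m}\E\big[q(i)q(m)\big]\Big),
\end{equation}
where the sum runs over ordered pairs of distinct tokens.

To return from $q$ to $p$, note that $\E\Delta(i)=0$ and
$\E e^{\Delta(i)}=e^{\e^2/2}\cosh(\e\mu(i))\le e^{\e^2}$. By Jensen's inequality,
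$\E\log W\le\log\E W\le\e^2$, and so $\E\log q(i)\ge\log p(i)-\e^2$. By Jensen's
inequality once more,
\[
  \E\big[q(i)q(m)\big]\ge\exp\big(\E\log q(i)+\E\log q(m)\big)
  \ge e^{-2\e^2}p(i)p(m).
\]
Finally, $\sum_{i\ne m}p(i)p(m)=\sum_ip(i)(1-p(i))\ge1-p^*$. Substituting these two
bounds into \eqref{eq:two-samples} proves the lemma. \qed

\end{document}
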